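\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coroll}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Random satisfiability problems with uncorrelated solutions\\
are linear in the critical window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random satisfiability problems on an arbitrary finite set of
configurations, with a growing number of independent, identically distributed
clauses. A clause accepts every configuration with the same probability, which
tends to $1/q$. No algebraic structure is assumed, and $q>1$ is any real number.

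Suppose that the number $S$ of solutions is bounded in probability, and that in
the limit no two solutions are positively correlated. We prove that, if $q$ is
a prime power, a new clause asymptotically acts on the solutions as a random
linear equation over $GF(q)$. For every other $q$ it acts on them
independently.

As a consequence, $S$ is asymptotically Poisson as soon as its first two
moments are, unless $q$ is a prime power. The number of moments required is
exactly three for odd prime powers, and four for powers of two. For problems
with Poissonian mean and variance we also bound the third moment of every limit
law, with equality only for the law of the exactly solvable model of Caracciolo
and Sportiello.
\end{abstract}

\noindent
{\it keywords:} Random satisfiability, Random Energy Model, Poisson limits,
matroids, finite fields, universal hashing.

\section{Introduction}

\subsection{Motivations}

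An exactly solvable model is most useful when one knows which other models
share its critical behaviour. Caracciolo and Sportiello \cite{CS} introduced
such a model for the SAT/UNSAT transition, as a dense variant of hyper-SAT
\cite{RWZ}. Its clauses are uniformly random linear equations over the Galois
field $GF(q)$.

Two features of their model are in contrast. The energies of two
non-proportional configurations are independent, as in Derrida's Random Energy
Model (REM) \cite{Derrida}. Yet the number of solutions in the critical window
does not have the Poisson law which full independence would give. The
independence of pairs is thus compatible with more than one critical behaviour.

This paper asks how many there are. Pairwise independence is a weak condition.
It can be realized with designs, nonlinear codes, characters, or rotations of a
circle, and one could expect a corresponding variety of limits. We find that
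linear algebra over a finite field is the only mechanism which survives at the
transition. The field is not part of the hypotheses: it is reconstructed from
the probabilities with which a clause accepts the last solutions.

\subsection{Presentation of the material}

We consider any ensemble of independent, identically distributed clauses which
accept all the configurations with a common probability $p\to1/q$. The results
are the following.
\begin{itemize}
\item If the solutions are boundedly many and no two are positively correlated,
  a clause acts on them as a linear equation over $GF(q)$. When no such field
  exists, it acts on them independently (theorem \ref{th1}).
\item The number of moments which force a Poisson law for the number of
  solutions is 2, 3 or 4, according to the arithmetic of $q$
  (theorem \ref{th2}).
\item Among the problems with Poissonian mean and variance, the model of
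  \cite{CS} is extremal. Its scaling function, continued to real arguments
  $\Delta\ge-1$, is a lower bound for the UNSAT probability
  (theorem \ref{th3}).
\end{itemize}

The material is divided in this way:
\begin{enumerate}
\item The rest of this section recalls the linear model and fixes the notation.
\item Section \ref{secrel} discusses earlier work and an application to
  hashing.
\item Section \ref{secmodel} defines the class of models and states the
  theorems.
\item Section \ref{secfield} shows that two properties of a class of matroids,
  positivity and replication, force representability over $GF(q)$.
\item Section \ref{seccount} shows that the solutions have these two
  properties.
\item Section \ref{seclaws} derives the limit laws.
\item Section \ref{secconcl} gives the conclusions. The classical results we
  use are collected in the appendix.
\end{enumerate}

\subsection{A prolog: the linear model on $GF(q)$}
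\label{prolog}

Let $q$ be a prime power and let $J$ be a uniform $M\times N$ matrix over
$GF(q)$. When $M,N\to\infty$ with $\Delta=M-N$ fixed, the dimension $g$ of the
kernel of $J$ has the limit law
\begin{equation}
\label{ranklaw}
p_\Delta(g)=q^{-g(g+\Delta)}\frac{\cR_\infty}{\cR_g\,\cR_{g+\Delta}},
\qquad
\cR_k=\prod_{j=1}^k(1-q^{-j}),
\end{equation}
for $g\ge\max(0,-\Delta)$ \cite{Kolchin,CS}. We count the non-zero solutions of
$Jx=0$ up to scalars, so that the configurations are the points of the
projective space $PG(N-1,q)$. The number of solutions is then
$S=(q^g-1)/(q-1)$. Its mean and its variance both tend to
$\lambda=q^{-\Delta}/(q-1)$, as for a Poisson variable. However, the
probability that $S=0$ tends to
\begin{equation}
\label{phi}
\phi(\Delta)=\prod_{k\ge1}\big(1-q^{-\Delta-k}\big)
\end{equation}
instead of $e^{-\lambda}$. In \cite{CS} this product is also considered for
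non-integer $\Delta$, as an analytic continuation.

\subsection{Nomenclature}

A real number $q>1$ is fixed throughout. We write
$(S)_k=S(S-1)\cdots(S-k+1)$. Matroids are finite and are given by their rank
functions \cite{Oxley}.

A rank function $\rho$ on a finite set $Y$ is \emph{$q$-linear} in the
following cases.
\begin{itemize}
\item If $q$ is a prime power: there are non-zero, pairwise non-proportional
  vectors $(v_x)_{x\in Y}$ over $GF(q)$ with
  $\rho(X)=\dim\mathrm{span}(v_x:x\in X)$ for all $X\subseteq Y$.
\item For any other $q$: $\rho(X)=|X|$ for all $X\subseteq Y$.
\end{itemize}
The associated \emph{linear clause} is the random subset $H\subseteq Y$ with
$\PP(X\subseteq H)=q^{-\rho(X)}$. In the first case
$H=\{x:a\cdot v_x=0\}$ for a uniform vector $a$. In the second, $H$ contains
each point independently with probability $1/q$.

A statement holds for $L=L_n\to\infty$ \emph{slowly enough} if it holds for all
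diverging sequences below some fixed diverging sequence. By a diagonal
argument, a quantity which tends to zero for each fixed $L$ also does so when
$L\to\infty$ slowly enough.

\section{Random satisfiability, hashing and projective geometries}
\label{secrel}

\subsection{Limit laws in the critical window}

The law (\ref{ranklaw}) is known to be insensitive to the distribution of the
entries of $J$ (see \cite{Kolchin,KK,Wood}). In those universality theorems the
clauses are linear equations from the start.

Poisson behaviour has been established model by model, for instance for $K$-SAT
with growing $K$ \cite{COF,LZ}. The closest work on this side is that of Sah
and Sawhney \cite{SS}, who found a mixed Poisson description of the threshold
of the symmetric perceptron. They stop shortly before the threshold, show that
the remaining solutions are pairwise almost independent, and deduce joint
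independence because the disorder is Gaussian. We borrow their idea of stopping
early. Our problem is the passage from pairs to larger sets when nothing is
known about the disorder.

\subsection{Universal hashing}

A random function $h$ from a set of keys to an alphabet of $q$ letters is
\emph{universal} \cite{CW} if two distinct keys collide with probability at
most $1/q$. Concatenating $M$ independent copies of $h$ sends the keys to $q^M$
buckets. Our results have the following consequence.

\begin{coroll}
\label{corhash}
Let $q\ge2$ be an integer which is not a prime power. Let $M\to\infty$, and
take any set of $(\lambda+o(1))q^M$ keys, with $0<\lambda<\infty$, and any
universal function on it. For each $j$, the fraction of buckets which contain
exactly $j$ keys tends in probability to $e^{-\lambda}\lambda^j/j!$.
\end{coroll}

The statement fails for every prime power $q$, since linear forms on $GF(q)^M$
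only give loads equal to zero or to a power of $q$. So it holds for decimal
digits and fails for bits.

\subsection{Projective geometries from counting}

That extremal counting properties can force a projective geometry is an old
theme, of which the theorem of Dembowski and Wagner on symmetric designs
\cite{DW} is an example. Our outline is closest to that of Bays and Breuillard
\cite{BB} for the Elekes--Szab\'o problem, which follows Hrushovski \cite{Hr}.
There, the configurations with the largest counting exponent form a matroid,
the matroid is shown to be modular, and the Veblen--Young theorem gives
coordinates. Their modularity comes from incidence bounds for complex
varieties, which have no counterpart here.

Our replicas are a form of the copy lemma of information theory
\cite{ZY,Matus}, and our cores are what that literature calls common
information. For the relation between modular extensions and representability
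see \cite{BGILPS}. A link between weak closures in Hilbert space and modularity
is known in model theory \cite{BIT,CH}. The step specific to this paper is the
construction of the cores from the probabilities of the clauses, in section
\ref{secfield}.

\section{The class of models}
\label{secmodel}

\subsection{Description of the models}

An \emph{ensemble} is a finite set $\Omega$ of configurations together with a
random subset $C\subseteq\Omega$, the set accepted by a random \emph{clause}.
We require $\PP(x\in C)=p$ for every $x\in\Omega$, and put
\[
\pi(X)=\PP(X\subseteq C).
\]
For independent copies $C_1,C_2,\ldots$ of $C$, the set and the number of
solutions of the first $m$ clauses are
\[
\Sigma_m=C_1\cap\cdots\cap C_m,\qquad S_m=|\Sigma_m|.
\]
We always consider a sequence of ensembles and of integers $M$, indexed by $n$,
such that
\[
p\to1/q,\qquad M\to\infty,
\]
and we write $S=S_M$. The further hypotheses which will be used are:
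\begin{description}
\item[(T)] The variables $S$ are tight.
\item[(U)] For each $\varepsilon>0$, the probability that $\Sigma_M$ contains
  two distinct configurations with $\pi(\{x,y\})>p^2+\varepsilon$ tends to
  zero.
\item[(P$_k$)] For some $0<\lambda<\infty$, $\EE(S)_j\to\lambda^j$ for
  $j=1,\ldots,k$.
\end{description}
Hypothesis (U) is a weak form of the REM property, imposed only on pairs of
solutions. Hypothesis (P$_2$) says that the mean and the variance of $S$ both
tend to $\lambda$. It implies (T) and (U) (lemma \ref{lemsecond}).

\subsection{The underlying linear structure}

The distance of a set $Y\subseteq\Omega$ from linearity is
\[
D(Y)=\min_\rho\ \max_{X\subseteq Y}\ \big|\pi(X)-q^{-\rho(X)}\big|,
\]
where $\rho$ runs over the $q$-linear rank functions on $Y$.

\begin{theor}
\label{th1}
Assume {\rm (T)} and {\rm (U)}. Then $D(\Sigma_M)\to0$ in probability. If $q$
is not a prime power, every limit law of $S$ is a mixture of Poisson laws.
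\end{theor}

For a prime power $q$ the list of possible structures cannot be shortened. The
model of section \ref{prolog} satisfies the hypotheses, and any given
$q$-linear matroid occurs among its solutions with positive limiting
probability.

Hypothesis (U) cannot be dropped. Take $q=6$ and uniform affine equations on
$(\mathbb{Z}/6\mathbb{Z})^M$. Then $\EE S=1$, and $S=1$ with probability
bounded away from zero, but $S$ is never 5. No limit law of $S$ is a Poisson
mixture.

\subsection{Moments of $S$ and the Poisson law}

Define
\[
\kappa(q)=
\begin{cases}
2&\text{if $q$ is not a prime power,}\\
3&\text{if $q$ is a power of an odd prime,}\\
4&\text{if $q$ is a power of 2.}
\end{cases}
\]

\begin{theor}
\label{th2}
Assume {\rm (P$_{\kappa(q)}$)}. Then, for each fixed integer $d$, the variable
$S_{M+d}$ converges to the Poisson law of mean $\lambda q^{-d}$. For every $q$
there are ensembles which satisfy {\rm (P$_{\kappa(q)-1}$)} and for which this
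conclusion fails.
\end{theor}

In particular, when $q$ is not a prime power, Poissonian mean and variance at
one value of $M$ determine the whole scaling function of the SAT probability,
$1-\exp(-\lambda q^{-d})$.

\subsection{Extremality of the linear model}

\begin{theor}
\label{th3}
Assume {\rm (P$_2$)}, and define the real number $\Delta$ by
$q^{-\Delta}=(q-1)\lambda$.
\begin{enumerate}
\item[(i)] If $\Delta\ge-1$, then $\liminf\PP(S=0)\ge\phi(\Delta)$.
\item[(ii)] If $S$ converges in law to $S_\infty$ along a subsequence, then
\[
\EE(S_\infty)_3\le\lambda^3+(q-1)\lambda^2 .
\]
Equality holds if and only if $q$ is a prime power, $\Delta$ is an integer, and
$S_\infty$ has the law of $(q^g-1)/(q-1)$, with $g$ distributed as in
{\rm (\ref{ranklaw})}.
\end{enumerate}
\end{theor}

The bound in (i) is attained by the linear model when $q$ is a prime power and
$\Delta$ is an integer.

\section{Derivation of the field from replication}
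\label{secfield}

This section concerns only matroids. A matroid $(E,\rho)$ is
\emph{$q$-positive} if there are events $(\xi_e)_{e\in E}$ in some probability
space such that
\begin{equation}
\label{positive}
\PP(\xi_X)=q^{-\rho(X)}\quad\text{for all }X\subseteq E,
\qquad\text{where }\xi_X=\bigcap_{e\in X}\xi_e .
\end{equation}

Let $A\subseteq E$. A \emph{$k$-fold replica of $E$ over $A$} is a matroid on
$A\sqcup F_1\sqcup\cdots\sqcup F_k$, where each $F_i$ is a copy of
$E\setminus A$, with two properties. Its restriction to each $A\cup F_i$ is the
given matroid, and its rank is $\rho(A)+k(\rho(E)-\rho(A))$. The contraction of
a replica by $A$ is the direct sum of its restrictions to the $F_i$. Thus, for
$X_i\subseteq F_i$,
\begin{equation}
\label{indep}
\rho(A\cup X_1\cup\cdots\cup X_k)-\rho(A)
=\sum_i\big(\rho(A\cup X_i)-\rho(A)\big).
\end{equation}
A class $\cK$ of matroids is \emph{replicable} if it is closed under
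isomorphism and restriction, and contains a $k$-fold replica of each member
over each subset, for every $k$.

\begin{prop}
\label{propfield}
Let $\cK$ be a replicable class of loopless $q$-positive matroids. Then every
simple member of $\cK$ is $q$-linear.
\end{prop}

The proof occupies the rest of the section. We enlarge the family of events
$\xi_X$ by weak limits, and show that the enlarged family is a modular lattice.

\subsection{Step zero: infinitely many replicas}

A \emph{$\cK$-set} is a countable set with a rank function on its finite
subsets, all of whose finite restrictions belong to $\cK$. Let $A,B$ be finite
subsets of a $\cK$-set, and put $a=\rho(A\cup B)-\rho(A)$. A \emph{good
sequence} for $(A,B)$ is a sequence of finite subsets $B_1=B,B_2,B_3,\ldots$
such that, for all $i\ne j$,
\begin{equation}
\label{good}
\rho(B_i)=\rho(B),\qquad
\rho(A\cup B_i)=\rho(A)+a,\qquad
\rho(A\cup B_i\cup B_j)=\rho(A)+2a,
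\end{equation}
and such that $\rho(B_i\cup B_j)$ has the same value for all $i\ne j$.

\begin{lemma}
\label{lemsat}
Every member of $\cK$ is contained in a $\cK$-set $U$ in which every pair of
finite subsets has a good sequence.
\end{lemma}

\begin{proof}
Let $U_0$ be a $\cK$-set and let $A,B\subseteq U_0$ be finite. Exhaust $U_0$ by
an increasing sequence of finite sets $E_k\supseteq A\cup B$. Choose in $\cK$ a
$k$-fold replica of $E_k$ over $A$, on the ground set
$A\cup((E_k\setminus A)\times\{1,\ldots,k\})$. A finite set has finitely many
possible ranks. Hence, along a subsequence, the rank of every finite subset of
$A\cup((U_0\setminus A)\times\mathbb{N})$ is eventually constant. The limit is
a $\cK$-set made of infinitely many copies of $U_0$.

The images $B_i$ of $B$ in these copies satisfy (\ref{good}), by (\ref{indep}).
By Ramsey's theorem we can keep infinitely many copies for which
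$\rho(B_i\cup B_j)$ is constant. Identify $U_0$ with the first copy kept. We
have then extended $U_0$ to a $\cK$-set in which $(A,B)$ has a good sequence.

Good sequences persist in extensions. Treating in turn the countably many pairs
in $U_0$, and taking the union, gives a $\cK$-set $U_1$ in which all of them
have one. Repeat with $U_1$ to get $U_2$, and so on, and let $U=\bigcup_iU_i$.
\end{proof}

\subsection{Weak limits of events}

Fix such a set $U$. By inclusion--exclusion, (\ref{positive}) determines the
joint law of the events attached to any finite subset of $U$. These laws are
consistent, so they define events $(\xi_u)_{u\in U}$ in $\{0,1\}^U$. We call
the events $\xi_X$, for $X$ finite, \emph{basic}. All events are taken modulo
null sets.

Let $\cW$ be the closure, in the weak topology of $L^2$, of the set of
indicators of basic events. It consists of functions with values in $[0,1]$. It
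is compact and metrizable, because $L^2$ is separable. Put
$\Gamma=\{1,q^{-1},q^{-2},\ldots\}$. For $f,f',f''\in\cW$ we have
\begin{equation}
\label{semigroup}
ff'\in\cW,\qquad \EE f\in\Gamma\cup\{0\},\qquad
\EE[ff'f'']\,\EE[f'']\ge\EE[ff'']\,\EE[f'f''] .
\end{equation}
For basic events the first two properties are clear, and the third is the
submodularity of $\rho$. Multiplication by a bounded function is weakly
continuous, so all three pass to the limit in one factor at a time.

\begin{lemma}
\label{lemind}
Every non-zero $f\in\cW$ has the form $\theta\one_\alpha$ for an event
$\alpha$, with $\theta\in\Gamma$ and $\PP(\alpha)\in\Gamma$.
\end{lemma}

\begin{proof}
By (\ref{semigroup}) the moments $m_k=\EE f^k$, $k\ge1$, belong to $\Gamma$.
The ratios $m_{k+1}/m_k$ are at most 1, so they belong to $\Gamma$ too. They
are non-decreasing by the Cauchy--Schwarz inequality, and hence are eventually
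equal to some $\theta\in\Gamma$. For large $k$,
\[
\EE\big[f^k(f-\theta)^2\big]=m_{k+2}-2\theta m_{k+1}+\theta^2m_k=0 .
\]
Thus $f=\theta\one_\alpha$, and $\PP(\alpha)=m_1/\theta$ is an integer power of
$q$.
\end{proof}

Let $\cL$ be the family of the events $\alpha$ obtained in this way. It contains
the basic events. It is closed under intersection, since (\ref{semigroup}) with
$f''=1$ shows that a product of non-zero elements of $\cW$ is non-zero. The
constants $\theta$ cancel in the inequality (\ref{semigroup}), which therefore
gives
\begin{equation}
\label{sub}
\PP(\gamma)\ge\frac{\PP(\alpha)\,\PP(\beta)}{\PP(\alpha\cap\beta)}
\qquad\text{whenever }\alpha,\beta,\gamma\in\cL,\quad
\gamma\supseteq\alpha\cup\beta .
\end{equation}

\subsection{The modular lattice}

A \emph{core} of $(\alpha,\beta)$ is an event $\zeta\in\cL$ which contains
$\alpha\cup\beta$ and gives equality in (\ref{sub}).

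\begin{lemma}
\label{lemcore}
Every pair of events of $\cL$ has a core.
\end{lemma}

\begin{proof}
Suppose first that $\alpha=\xi_A$ and $\beta=\xi_B$ are basic. Take a good
sequence for $(A,B)$, and a weak limit $f$ of a subsequence of the indicators
of the $\xi_{B_i}$. Taking limits in one index at a time, we find
\[
\EE f=\PP(\beta),\qquad
\EE[\one_\alpha f]=q^{-a}\PP(\alpha),\qquad
\EE[\one_\alpha f^2]=q^{-2a}\PP(\alpha),\qquad
\EE[\one_\beta f]=\EE f^2 .
\]
In the last identity both sides equal the common value of
$q^{-\rho(B_i\cup B_j)}$. Write $f=\theta\one_\zeta$ by lemma \ref{lemind}. The
second and third identities give $\theta=q^{-a}$ and $\alpha\subseteq\zeta$.
The first and fourth give
$\PP(\beta\cap\zeta)=\theta\,\PP(\zeta)=\PP(\beta)$, so $\beta\subseteq\zeta$.
Finally
$\PP(\zeta)=q^a\PP(\beta)=\PP(\alpha)\PP(\beta)/\PP(\alpha\cap\beta)$, and
$\zeta$ is a core.

Now let $\alpha,\beta\in\cL$ be arbitrary. Some $\theta\one_\alpha$, with
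$\theta>0$, is the weak limit of the indicators of basic events $\alpha_i$.
Then
\[
\PP(\alpha_i)\to\theta\,\PP(\alpha),\qquad
\PP(\alpha_i\cap\alpha)\to\theta\,\PP(\alpha),\qquad
\PP(\alpha_i\cap\beta)\to\theta\,\PP(\alpha\cap\beta).
\]
The three sequences take values in $\Gamma$ and have positive limits, so they
are eventually constant. We obtain a basic event $\alpha'\subseteq\alpha$ with
\[
\frac{\PP(\alpha')}{\PP(\alpha'\cap\beta)}
=\frac{\PP(\alpha)}{\PP(\alpha\cap\beta)} .
\]
Suppose that $\zeta$ is a core of $(\alpha',\beta)$. It contains $\beta$ and
has the probability required of a core of $(\alpha,\beta)$. The event
$\alpha\cap\zeta$ contains both $\alpha'$ and $\alpha\cap\beta$, so (\ref{sub})
gives
\[
\PP(\alpha\cap\zeta)\ge
\frac{\PP(\alpha')\,\PP(\alpha\cap\beta)}{\PP(\alpha'\cap\beta)}=\PP(\alpha).
\]
Hence $\alpha\subseteq\zeta$, and $\zeta$ is a core of $(\alpha,\beta)$. We may
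therefore replace $\alpha$ by a basic event. By symmetry we may then do the
same with $\beta$, and the first case applies.
\end{proof}

Order $\cL$ by reverse inclusion, so that the sure event is the least element,
and put $r(\alpha)=-\log_q\PP(\alpha)$. The join of $\alpha$ and $\beta$ is
$\alpha\cap\beta$. Their meet is their core $\zeta$. Indeed, if $\gamma\in\cL$
contains $\alpha\cup\beta$, then (\ref{sub}) applied to $\gamma\cap\zeta$ gives
$\gamma\supseteq\zeta$. The function $r$ is integer valued and strictly
increasing, and
\[
r(\alpha\vee\beta)+r(\alpha\wedge\beta)=r(\alpha)+r(\beta).
\]
By theorem \ref{thlattice} in the appendix, $\cL$ is a modular lattice.

\subsection{Identification of the field}

\begin{proof}[Proof of proposition \ref{propfield}]
The connected components of a member of $\cK$ belong to $\cK$. It is therefore
enough to take a simple connected member $E$ with at least two elements, and to
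show that $q$ is a prime power and $E$ is representable over $GF(q)$.

A $k$-fold replica of $E$ over one element is connected, being a union of
connected restrictions with a common element. Its rank is at least $k+1$. So
$E$ is a restriction of a connected member $E'$ whose rank $m$ satisfies
$m\ge4$ and $2^{m-1}>q$. Construct $U\supseteq E'$ and $\cL$ as above, and let
$\cL'$ be the interval of $\cL$ below $\xi_{E'}$.

The lattice $\cL'$ is modular and of finite length. Its top is the join of the
atoms $\xi_e$, $e\in E'$, and a basis of $E'$ gives a maximal chain of length
$m=r(\xi_{E'})$. By theorem \ref{thlattice}, every element of $\cL'$ is a join
of atoms, and all maximal chains have length $m$. Hence $r$ is the height
function of $\cL'$.

In particular the atoms are pairwise independent events of probability $1/q$.
All of them contain $\xi_{E'}$. The variance of the sum of the indicators of
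$k$ atoms thus satisfies
\[
k\,q^{-1}(1-q^{-1})\ge q^{-m}k^2(1-q^{-1})^2,
\]
so there are finitely many atoms. They form a simple $q$-positive matroid with
lattice of flats $\cL'$. This matroid is spanned by the image of $E'$, so it is
connected. By theorem \ref{thVY} it is $PG(m-1,s)$ for a prime power $s$.

Take a flat of rank $k\le m$. By inclusion--exclusion and (\ref{charpoly}), the
probability that none of the events forming its points occurs is
\[
\prod_{i=0}^{k-1}\Big(1-\frac{s^i}{q}\Big).
\]
Suppose that $q$ is not a power of $s$, and choose the least $k$ with
$s^{k-1}>q$. Then $k\le m$, the last factor is negative and the others are
positive. This is impossible for a probability. So $q$ is a power of $s$, the
field $GF(s)$ is contained in $GF(q)$, and $E$ is representable over $GF(q)$.
\end{proof}

\section{Derivation of replication from the ensemble}
\label{seccount}

We first treat ensembles in which all the pairs obey the bound in (U). They
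will later be the sets of solutions shortly before the threshold.

\begin{prop}
\label{propcount}
Consider a sequence of ensembles on sets $\Lambda$, and integers $L\to\infty$,
such that
\[
p\to1/q,\qquad
\max_{x\ne y}\pi(\{x,y\})\le p^2+o(1),\qquad
|\Lambda|\le q^{L(1+o(1))}.
\]
Then, for each $k$ and each $\delta>0$, the sum of $\pi(Y)^L$ over the sets
$Y\subseteq\Lambda$ with $|Y|=k$ and $D(Y)\ge\delta$ tends to zero.
\end{prop}

We fix such a sequence in sections \ref{subprof} and \ref{subcrit}.

\subsection{Profiles and their entropy}
\label{subprof}

A \emph{profile} on a finite set $E$ is a function $t(X)=\PP(\xi_X)$,
$X\subseteq E$, arising from some events $(\xi_e)_{e\in E}$. The profiles on
$E$ form a compact set for the sup norm. Each tuple $x\in\Lambda^E$, with
repetitions allowed, has the profile $\pi_x(X)=\pi(\{x_e:e\in X\})$. Let
$\nu(t,\delta)$ be the number of tuples with $\|\pi_x-t\|<\delta$. The
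\emph{entropy} of $t$ is
\[
\sigma(t)=\inf_{\delta>0}\ \limsup_{n\to\infty}\
\frac{\log_q\nu(t,\delta)}{L}\ \in[-\infty,|E|].
\]

A \emph{step} is a pair $(X,e)$ with $e\notin X$. It is \emph{free} for $t$ if
$t(X\cup\{e\})=t(X)/q$.

\begin{lemma}
\label{lemfibre}
Suppose that $(X,e)$ is not free for $t$. For $\delta$ small and $n$ large, the
entry $x_e$ of a tuple with $\|\pi_x-t\|<\delta$ has a bounded number of
possible values once the entries in $X$ are given.
\end{lemma}

\begin{proof}
Let $G$ be the event that $C$ contains the given entries. There is
$\varepsilon>0$, depending only on $t$, such that each possible value $z$
satisfies
\[
\big|\PP(G\cap\{z\in C\})-p\,\PP(G)\big|>\varepsilon .
\]
Take $m$ such values for which the difference has the same sign. By the
Cauchy--Schwarz inequality and the bound on pairs,
\[
m^2\varepsilon^2\le
\EE\Big(\sum_z(\one_{z\in C}-p)\Big)^2\le m+m^2\varepsilon^2/2
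\]
for large $n$. Thus $m\le2/\varepsilon^2$.
\end{proof}

Add the elements of $E\setminus X$ to $X$ one at a time, in any order. A free
step allows at most $|\Lambda|$ choices, and any other step boundedly many.
Hence
\begin{equation}
\label{chain}
\sigma(t)\le\sigma(t|_X)+\#\{\text{free steps in the chain from $X$ to $E$}\}.
\end{equation}
For $X=\emptyset$ the first term on the right is zero.

\subsection{Critical profiles}
\label{subcrit}

Put $\rho_t=-\log_qt$. A tuple with profile $t$ survives $L$ clauses with
probability $q^{-L\rho_t(E)}$. We call $t$ \emph{critical} if $t(E)>0$ and
$\sigma(t)\ge\rho_t(E)$.

\begin{lemma}
\label{lemcrit}
The functions $\rho_t$, for $t$ critical, form a replicable class of loopless
$q$-positive matroids.
\end{lemma}

\begin{proof}
Let $t$ be critical and write $\rho=\rho_t$.

\emph{Matroid axioms.} Along a chain from $\emptyset$ to $E$, the function
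$\rho$ increases by 1 at a free step and by a non-negative amount at any other
step. By (\ref{chain}) there are at least $\rho(E)$ free steps. So the other
increments vanish. Every step belongs to some chain, and therefore every
increment of $\rho$ is 0 or 1. A zero increment at $(X,e)$ means
$\xi_X\subseteq\xi_e$, which remains true when $X$ is enlarged. This is
submodularity. Since $\sigma(t)>-\infty$, we have $t(\{e\})=1/q$, so there are
no loops. Positivity holds by definition.

\emph{Restrictions.} A chain from $X$ to $E$ has $\rho(E)-\rho(X)$ free steps.
So (\ref{chain}) gives $\sigma(t|_X)\ge\rho(X)$, and $t|_X$ is critical.

\emph{Replicas.} Fix $A\subseteq E$ and $k$, and put
\[
E'=A\sqcup F_1\sqcup\cdots\sqcup F_k,\qquad R=k\rho(E)-(k-1)\rho(A).
\]
Consider the tuples in $\Lambda^{E'}$ whose restriction to each $A\cup F_i$ has
profile within $\delta$ of $t$. By H\"older's inequality, applied to the
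numbers of extensions of the tuples on $A$, there are at least
\begin{equation}
\label{holder}
\nu(t,\delta)^k\big/\nu(t|_A,\delta)^{k-1}
\end{equation}
of them, whenever $\nu(t,\delta)>0$. For small $\delta$, lemma \ref{lemfibre}
gives $\nu(t|_A,\delta)\le q^{L(\rho(A)+o(1))}$. Thus (\ref{holder}) is at
least $q^{L(R-o(1))}$ along a subsequence.

Let $\mathcal{Y}$ be the compact set of profiles on $E'$ whose $k$ restrictions
all equal $t$. We claim that some $t'\in\mathcal{Y}$ has $\sigma(t')\ge R$.
Otherwise $\mathcal{Y}$, which might be empty, is covered by finitely many open
balls, each containing the profiles of at most $q^{L(R-\varepsilon)}$ tuples
for some $\varepsilon>0$ and all large $n$. By compactness, for small $\delta$
these balls contain every profile whose restrictions are within $\delta$ of
$t$. This contradicts the lower bound just found.

It remains to compute $t'(E')$. Choose a basis $I_0$ of $A$, and sets
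$I_i\subseteq F_i$ such that $I_0\cup I_i$ is a basis of $A\cup F_i$. The union
$I$ of all these sets has $R$ elements. Each $e\in E'\setminus I$ satisfies,
for some $i$,
\begin{equation}
\label{implied}
t'(I_0\cup I_i\cup\{e\})=t'(I_0\cup I_i)>0 .
\end{equation}
By lemma \ref{lemfibre}, a tuple with profile near $t'$ is determined by its
entries in $I$ up to boundedly many choices. Hence
$\sigma(t'|_I)\ge R=|I|$. By (\ref{chain}), all the steps in a chain from
$\emptyset$ to $I$ are free, so $t'(I)=q^{-R}$. By (\ref{implied}),
$t'(E')=t'(I)$. Therefore $t'$ is critical, and $\rho_{t'}$ is a $k$-fold
replica of $\rho$ over $A$.
\end{proof}

\begin{proof}[Proof of proposition \ref{propcount}]
Let $E=\{1,\ldots,k\}$. Let $\mathcal{B}$ be the compact set of profiles on $E$
which are at distance at least $\delta$ from $q^{-\rho}$ for every $q$-linear
$\rho$, and whose values on pairs are at most $(q^{-1}+q^{-2})/2$. For large
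$n$, each set $Y$ in the sum has its profile in $\mathcal{B}$.

A critical profile in $\mathcal{B}$ would give a simple matroid which is not
$q$-linear. Lemma \ref{lemcrit} and proposition \ref{propfield} exclude this.
So every $t\in\mathcal{B}$ has $t(E)=0$ or $\sigma(t)<\rho_t(E)$. In both cases
there is $\delta_t>0$ with
\[
\nu(t,\delta_t)\,\big(t(E)+\delta_t\big)^L\to0 .
\]
Finitely many of the corresponding balls cover $\mathcal{B}$, and the result
follows.
\end{proof}

\subsection{Stopping before the threshold}
\label{substop}

We now prove the first assertion of theorem \ref{th1}. Assume (T) and (U). Let
$b_m(\varepsilon)$ be the probability that $\Sigma_m$ contains a pair with
$\pi(\{x,y\})>p^2+\varepsilon$. Such a pair survives $L$ more clauses with
probability at least $p^{2L}$, so
\begin{equation}
\label{back}
b_{M-L}(\varepsilon)\le p^{-2L}\,b_M(\varepsilon).
\end{equation}
For $L\to\infty$ slowly enough we thus have $L\le M$, $(pq)^L\to1$ and
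$b_{M-L}(L^{-2})\to0$. Put $\Lambda=\Sigma_{M-L}$.

Condition on a value of $\Lambda$ whose pairs all have $\pi\le p^2+L^{-2}$.
Then $S$ has mean $\mu=p^L|\Lambda|$ and variance at most
\[
\mu+\mu^2\big((1+p^{-2}L^{-2})^L-1\big)=\mu+O(\mu^2/L).
\]
If $\mu\ge16$ and $n$ is large, Chebyshev's inequality gives $S\ge\mu/2$ with
conditional probability at least $1/2$. Hypothesis (T) then implies that
\begin{equation}
\label{tight}
q^{-L}|\Lambda|\ \text{ is tight.}
\end{equation}

With probability tending to one, $\Lambda$ therefore has at most $Lq^L$
elements and obeys the bound on pairs. Apply proposition \ref{propcount}, for
each $n$, to the worst set $\Lambda$ with these two properties. It shows that
$\PP(S=k,\ D(\Sigma_M)\ge\delta)\to0$ for each $k$ and $\delta>0$. Together
with (T), this gives $D(\Sigma_M)\to0$ in probability. \qed

\section{Derivation of the limit laws}
\label{seclaws}

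\subsection{Reduction to linear clauses}

\begin{lemma}
\label{lemcouple}
Assume {\rm (T)} and {\rm (U)}, and let $L\to\infty$ slowly enough. With
probability tending to one, $\Lambda=\Sigma_{M-L}$ carries a $q$-linear rank
function with the following property. Given $\Lambda$, the traces on $\Lambda$
of the next $2L$ clauses are within total variation distance $q^{-L^2}$ of
independent linear clauses $H_1,\ldots,H_{2L}$.
\end{lemma}

\begin{proof}
Fix $\ell$. Hypothesis (U) holds with $M-\ell$ in place of $M$, by
(\ref{back}). So does (T), by (\ref{tight}) and Markov's inequality. Section
\ref{substop} then gives $D(\Sigma_{M-\ell})\to0$ in probability. By
inclusion--exclusion, the trace of one clause on a set $Y$ is within total
variation distance $4^{|Y|}D(Y)$ of a linear clause. Since $S_{M-\ell}$ is
tight, the statement holds for each fixed $L=\ell$. It therefore holds for
$L\to\infty$ slowly enough.
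\end{proof}

If $q$ is not a prime power, the lemma shows that $S$ is asymptotically
binomial with parameters $|\Lambda|$ and $q^{-L}$, given $\Lambda$. By
(\ref{tight}), every limit law of $S$ is then a mixture of Poisson laws. This
completes the proof of theorem \ref{th1}.

\begin{lemma}
\label{lemsecond}
Hypothesis {\rm (P$_2$)} implies {\rm (T)} and {\rm (U)}. It also implies that
$q^{-L}S_{M-L}\to\lambda$ in probability, for $L\to\infty$ slowly enough.
\end{lemma}

\begin{proof}
Tightness follows from $\EE S=|\Omega|p^M\to\lambda$. Put
$u=\pi(\{x,y\})/p^2$, and let $\langle\cdot\rangle$ be the average over pairs
of distinct configurations. Hypothesis (P$_2$) gives $\langle u^M\rangle\to1$.
The inequality $\mathrm{Var}\,|C|\ge0$ gives
\[
\langle u\rangle\ge\frac{|\Omega|-1/p}{|\Omega|-1}=1-o(1/M).
\]
So the non-negative quantity $u^M-1-M(u-1)$ has average $o(1)$. For
$u\ge1+\varepsilon$ and $M$ large it is at least $u^M/2$. Thus
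$\langle u^M\one_{u\ge1+\varepsilon}\rangle\to0$. The expected number of pairs
of solutions with $u\ge1+\varepsilon$ therefore tends to zero, which gives (U).

Finally $\langle u^{M-L}\rangle\le\langle u^M\rangle^{(M-L)/M}\to1$. Hence
$S_{M-L}$ has mean $(\lambda+o(1))q^L$ and variance $o(q^{2L})$.
\end{proof}

In sections \ref{subpoisson} and \ref{subextremal} we assume (P$_2$). We work
on an event of probability $1-o(1)$, determined by $\Lambda$, on which lemma
\ref{lemcouple} applies and $|\Lambda|=(\lambda+o(1))q^L$ uniformly. Put
\[
Z_m=|\Lambda\cap H_1\cap\cdots\cap H_m|.
\]
For fixed $d$, the laws of $S_{M+d}$ and $Z_{L+d}$ given $\Lambda$ differ by
$o(1)$. So do their moments of any fixed order $j$, since
$|\Lambda|^jq^{-L^2}\to0$.

Let $n_{j,r}$ be the number of ordered $j$-tuples of distinct points of
$\Lambda$ which have rank $r$. A flat of given rank has boundedly many points,
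so $n_{j,r}=O(|\Lambda|^r)$ and $n_{j,j}\sim|\Lambda|^j$. Consequently
\begin{equation}
\label{moments}
\EE\big[(Z_{L+d})_j\,\big|\,\Lambda\big]
=(\lambda q^{-d})^j+\sum_{r<j}n_{j,r}\,q^{-r(L+d)}+o(1),
\end{equation}
and each of these moments is bounded.

When $q$ is a prime power, let $V$ be the set of all non-zero multiples of the
vectors $v_x$, $x\in\Lambda$. Then $|V|=(q-1)|\Lambda|$.

\subsection{Derivation of the Poisson law from the moments of $S$}
\label{subpoisson}

\begin{proof}[Proof of theorem \ref{th2}]
If $q$ is not a prime power, $Z_{L+d}$ is binomial with parameters $|\Lambda|$
and $q^{-L-d}$, and the convergence follows.

Let $q$ be a prime power and $\kappa=\kappa(q)$. Since
$\EE(S)_\kappa\to\lambda^\kappa$, formula (\ref{moments}) shows that
$n_{\kappa,r}/|\Lambda|^r\to0$ in probability for each $r<\kappa$. After
discarding an event of probability $o(1)$, we may assume that this convergence
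is uniform.

Let $T_j$ be the number of $j$-tuples in $V$ with sum zero. Those with two
proportional entries number $O(|\Lambda|^{j-2})$ for $j=3,4$. The others lie
above dependent tuples of distinct points of $\Lambda$. If $\kappa=4$, we
conclude that
\begin{equation}
\label{energy}
T_4=o(|V|^3).
\end{equation}
If $\kappa=3$, we obtain $T_3=o(|V|^2)$. In this case $q$ is odd, and each
solution of $v+w=2z$ in $V$ gives the triple $(v,w,-2z)$ in $V$ with sum zero.
Since $V=-V$, theorem \ref{throth} gives (\ref{energy}) again.

The number $T_j$ is the average of the $j$-th power of the Fourier transform of
$\one_V$, which is real and bounded by $|V|$. Therefore
\[
T_3\le(|V|\,T_4)^{1/2},\qquad T_j\le|V|^{j-4}\,T_4\quad(j\ge4).
\]
So $T_j=o(|V|^{j-1})$ for every $j\ge3$. A circuit of $\Lambda$ of size $c$
lifts to a $c$-tuple in $V$ with sum zero, and $c\ge3$. Hence there are
$o(|\Lambda|^{c-1})$ such circuits.

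A $j$-tuple of rank $r<j$ contains a circuit, say of size $c$. Extend $c-1$
points of the circuit to a basis of the tuple. There are
$O(|\Lambda|^{r-c+1})$ choices for the added points, and boundedly many for the
remaining ones. So $n_{j,r}=o(|\Lambda|^r)$ whenever $r<j$. By (\ref{moments}),
all the factorial moments of $Z_{L+d}$ tend to those of the Poisson law of mean
$\lambda q^{-d}$. This proves the convergence.

Three examples show that $\kappa(q)-1$ moments do not suffice. In each of them
$\lambda=1$.
\begin{itemize}
\item For any $q$, let $|\Omega|=\lceil q^M\rceil$, and let $C$ be $\Omega$
  with probability $1/q$ and empty otherwise. Then (P$_1$) holds and $S\to0$ in
  probability.
\item For an odd prime power $q$, let a clause be a uniform affine equation on
  $GF(q)^M$. Any two configurations are independent, so (P$_2$) holds, but $S$
  is never 2.
\item For $q=2^j$, let a clause consist of $j$ uniform affine equations on
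  $GF(2)^{jM}$. Any three configurations are independent, so (P$_3$) holds, but
  $S$ is never 3.\qedhere
\end{itemize}
\end{proof}

\subsection{Bounds on the scaling function and on the third moment}
\label{subextremal}

\begin{proof}[Proof of theorem \ref{th3}]
If $q$ is not a prime power, the limit is Poisson. The inequality in (ii) is
then strict, and (i) follows from $1-y\le e^{-y}$ and
$\sum_{k\ge1}q^{-\Delta-k}=\lambda$. From now on $q$ is a prime power, and we
view $\Lambda$ as a subset of $PG(N-1,q)$.

(i) We use Varshamov's greedy argument \cite{Varshamov}. The event $Z_L=0$ says
that $V$ avoids the kernel of a uniform $L\times N$ matrix. Its probability
does not change when $N$ is increased. As $N\to\infty$, the kernel is within
vanishing total variation distance of a uniform subspace of dimension $N-L$.

Generate such a subspace by choosing each basis vector uniformly outside the
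span of the previous ones. Suppose that the span $K$ of the first $j$ vectors
avoids $V$. The next span can meet $V$ only if the new vector lies in $V+K$.
This has probability at most $|V|q^j/(q^N-q^j)$. Setting $k=N-L-j$, we obtain
\[
\PP(Z_L=0\mid\Lambda)\ge
\prod_{k\ge1}\max\Big(0,\ 1-\frac{|V|}{q^{L+k}-1}\Big).
\]
Since $|V|q^{-L}\to q^{-\Delta}\le q$, the product tends to $\phi(\Delta)$.

(ii) The variables $Z_L$ have bounded moments of all orders, and converge in
law to $S_\infty$ along the subsequence. By (\ref{moments}),
\[
\EE(S_\infty)_3=\lambda^3+\lambda^2\lim\EE\frac{n_{3,2}}{|\Lambda|^2}.
\]
A projective line has $q+1$ points, so $n_{3,2}\le(q-1)|\Lambda|^2$. This is
the inequality.

Suppose that equality holds. Then $n_{3,2}/|\Lambda|^2\to q-1$ in probability.
With probability tending to one, all but $o(|\Lambda|^2)$ pairs of points of
$\Lambda$ thus span a line contained in $\Lambda$. Fix $\ell\ge0$. The expected
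number of exceptional pairs which survive $L-\ell$ linear clauses is $o(1)$.
So, with probability tending to one, the surviving set is closed under taking
lines, and is a projective subspace. Let $g_\ell$ be its rank, so that
\[
(q-1)Z_{L-\ell}+1=q^{g_\ell}.
\]

The mean and the variance of $Z_{L-\ell}$ tend to $\lambda q^\ell$. Hence
$q^{g_\ell-\ell}\to q^{-\Delta}$ in probability, when first $n\to\infty$ and
then $\ell\to\infty$. It follows that $\Delta$ is an integer, and that
$g_\ell=\ell-\Delta$ with probability tending to one in this double limit. On
that event the last $\ell$ clauses act as a uniform $\ell\times(\ell-\Delta)$
matrix. Letting $\ell\to\infty$ gives the law (\ref{ranklaw}).

Conversely, when $\Lambda$ is a whole projective space we have
$n_{3,2}\sim(q-1)|\Lambda|^2$. The limit law of the linear model therefore
gives equality.
\end{proof}

\subsection{Bucket loads}

\begin{proof}[Proof of corollary \ref{corhash}]
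Let $\Omega$ consist of the pairs $(x,i)$, with $x$ a key and $i\in\{1,2\}$.
Let $C=\{(x,i):h(x)=w_i\}$, where $w_1,w_2$ are independent uniform letters.
Then $p=1/q$, every pair has $\pi\le p^2$, and $\EE S\to2\lambda$. So (T) and
(U) hold. By Chebyshev's inequality, each half of $\Omega$ contains
$(\lambda+o(1))q^L$ points of $\Sigma_{M-L}$, with probability tending to one.

By lemma \ref{lemcouple}, the numbers of solutions in the two halves are
asymptotically independent Poisson variables of mean $\lambda$. These numbers
are the loads of two independent uniform buckets. The fraction of buckets with
load $j$ therefore has mean tending to $e^{-\lambda}\lambda^j/j!$ and variance
tending to zero.
\end{proof}

\section{Conclusions}
\label{secconcl}

We have determined how a clause can act on the last solutions of a random
satisfiability problem, when those solutions are not positively correlated in
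pairs. It acts as a linear equation over $GF(q)$, or independently. In this
class the model of Caracciolo and Sportiello, restricted to subsets of its
configurations, accounts for every departure from independence. Its exactly
solvable law is the extreme case.

The results have three limitations, each of which suggests a further question.
\begin{enumerate}
\item The proof uses compactness and gives no rate of convergence.
\item The linear structure is found on the solutions shortly before the
  threshold. We do not show that it extends to a positive fraction of the whole
  space of configurations.
\item Problems with correlated solutions, such as sparse $K$-SAT, are not
  covered. The example over $\mathbb{Z}/6\mathbb{Z}$ shows that other laws
  appear without (U). It is natural to ask whether the solutions still generate
  a modular lattice when all the moments of $S$ are bounded.
\end{enumerate}

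\appendix

\section{Results from lattice theory and additive combinatorics}

The first statement can be found in Birkhoff's book \cite{Birkhoff}.

\begin{theor}
\label{thlattice}
A lattice which carries a strictly increasing real function $r$ with
$r(a\vee b)+r(a\wedge b)=r(a)+r(b)$ is modular. In a modular lattice of finite
length, all maximal chains have the same length. If moreover the greatest
element is a join of atoms, so is every element.
\end{theor}

A finite lattice with the last property is geometric, so it is the lattice of
flats of a simple matroid on its atoms. The next statement combines theorems of
Birkhoff, of Veblen and Young, and of Wedderburn (see \cite{Oxley}, sections
6.1 and 6.9).

\begin{theor}
\label{thVY}
A finite simple connected matroid of rank $m\ge4$ whose lattice of flats is
modular is isomorphic to $PG(m-1,s)$ for some prime power $s$.
\end{theor}

We also used the characteristic polynomial of a projective geometry:
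\begin{equation}
\label{charpoly}
\sum_{X\subseteq PG(k-1,s)}(-1)^{|X|}\,z^{-\mathrm{rank}(X)}
=\prod_{i=0}^{k-1}\Big(1-\frac{s^i}{z}\Big).
\end{equation}
For $z=s^j$ both sides are the probability that a uniform $j\times k$ matrix
over $GF(s)$ has trivial kernel. Both are polynomials in $1/z$, so they agree
for all $z\neq0$.

\begin{theor}
\label{throth}
For each odd prime $\ell$ and each $c>0$ there is $c'>0$ with the following
property. If a finite subset $V$ of a vector space over $GF(\ell)$ contains at
least $c|V|^3$ solutions of $v_1+v_2=v_3+v_4$, then it contains at least
$c'|V|^2$ solutions of $v+w=2z$.
\end{theor}

This is a combination of three standard results, all treated in \cite{TV}. The
Balog--Szemer\'edi--Gowers theorem gives a subset of $V$ of proportional size
and bounded doubling. Ruzsa's theorem \cite{Ruzsa} places that subset in an
affine subspace of size $O(|V|)$. Meshulam's theorem \cite{Meshulam}, in the
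counting form given by Varnavides' averaging argument, then gives the
progressions. All the constants depend only on $\ell$ and $c$.

\end{document}
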